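\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{On the Single-Node Controllability of XOR Boolean Networks with Degree Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Boolean network (BN) is called a $k$-$k$-XOR-BN if each node is updated to the XOR of exactly $k$ nodes and is an input of exactly $k$ nodes, with self-loops allowed. Fok, Sun, Akutsu and Ching constructed controllable $n$-node $k$-$k$-XOR-BNs with one control node when $n$ is a power of $2$ and $k\in[3,n-1]$ is odd. They asked whether such networks exist for all integers $n>k\geq 2$. We prove that they do. The proof gives two finer results in the same range. Firstly, for even $n$ the network can be chosen so that any one of its nodes may serve as the control node, unless $k=n-1$ and $n\equiv 2\pmod 4$, in which case this is impossible. Secondly, we determine exactly when the network can be chosen with symmetric dependencies. In particular, this is possible whenever $2\leq k\leq n-3$.

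\medskip
\noindent{\bf Keywords:} Boolean Networks, Controllability, Minimum Control Node Set, XOR Functions, Regular Graphs
\end{abstract}

\section{Introduction}

A Boolean network (BN) describes a system of interacting on/off components, and it has served as a model of gene regulation since the work of Kauffman \cite{Kauffman}. Acting on a component from outside is costly, so one would like to steer a BN through as few nodes as possible.

This leads to the minimal controllability problem, which Weiss, Margaliot and Even \cite{WME} showed to be NP-hard already for conjunctive BNs. Sun, Ching and Akutsu \cite{SCA} studied how the number of control nodes is affected by degree constraints. One of their classes consists of the $k$-$k$-XOR-BNs, in which all update rules are XOR functions and all in-degrees and out-degrees equal $k$. For odd $k\geq3$ and $n$ divisible by $k+1$, they found a controllable $n$-node network of this kind with $k+1$ control nodes. Fok, Sun, Akutsu and Ching \cite[Theorems 4.8 and 4.39]{FSAC} reduced the number to $k-1$ for all $n>k\geq2$, and to $1$ when $n$ is a power of $2$ and $k$ is odd. In their conclusion they asked whether one control node can be achieved for all $n>k\geq2$. Recently, Fok, Wong and Ching \cite[Section 3]{FWC} settled three more families: $k=3$ with $3\nmid n$, $k=4$, and $k=n-1$ with $n$ odd.

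These results do not cover any even $k\geq6$ with $n\geq k+2$, or any odd $k\geq5$ with $n$ not a power of $2$. In this paper we answer the question for all $n$ and $k$. Our contribution has three parts.

The first part concerns even $n$. We construct a $k$-$k$-XOR-BN that is controllable from each one of its nodes, for every $k\in[2,n-1]$ for which such a network exists (Theorem \ref{thm:every}). The circulant networks of \cite{FSAC,FWC} also have this property, by cyclic symmetry, for the parameters that they cover.

The second part concerns symmetric networks, in which $p$ is an input of $q$ exactly when $q$ is an input of $p$. We find all pairs $n>k\geq2$ for which some symmetric $k$-$k$-XOR-BN is controllable from one node (Theorem \ref{thm:sym}). They include all pairs with $k\leq n-3$.

In the third part we combine the constructions and obtain one control node for all $n>k\geq2$ (Theorem \ref{thm:main}). Table \ref{table:summary} compares our results with the earlier ones.

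\begin{table}[ht]
\centering
\caption{Best-case upper bounds for $n$-node $k$-$k$-XOR-BNs, where $n>k\geq2$}\label{table:summary}
\small
\begin{tabular}{|l|p{7.2cm}|l|}
\hline
Result & Parameters & Control nodes\\ \hline
\cite{SCA} & $k$ odd and $(k+1)\mid n$ & $k+1$\\
\cite{FSAC} & all & $k-1$\\
\cite{FSAC} & $k$ odd and $n$ a power of $2$ & $1$\\
\cite{FWC} & $k=3$ and $3\nmid n$; $k=4$; $k=n-1$ and $n$ odd & $1$\\ \hline
Theorem \ref{thm:every} & $n$ even, except $k=n-1$ with $n\equiv2\pmod4$ & $1$, chosen freely\\
Theorem \ref{thm:sym} & $k\leq n-3$, and the other feasible pairs & $1$, symmetric BN\\
Theorem \ref{thm:main} & all & $1$\\ \hline
\end{tabular}
\end{table}

Our main constructions group the nodes into pairs. We start from a sparse network and raise the degrees by joining two pairs completely. Over the field with two elements, the added edges cancel in the equations for the sums over the pairs, so those equations stay sparse however large $k$ is.

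Several ingredients come from earlier work. Passing to pairs is familiar from $2$-lifts of graphs \cite{BL}. We test controllability with the eigenvector criterion of Popov, Belevitch and Hautus \cite{Hautus}; see \cite{SH} for linear control over finite fields. The device of evaluating a symmetric bilinear form on an eigenvector in two ways, which we use in Proposition \ref{prop:path}, appears in the treatment of $k=3$ in \cite[Theorem 3.13]{FWC}.

Section \ref{sec:prelim} fixes notation and gives two lemmas. Sections \ref{sec:every}, \ref{sec:sym} and \ref{sec:main} contain the three parts in order, and Section \ref{sec:concl} lists some remaining questions.

\section{Preliminaries}\label{sec:prelim}

We identify an $n$-node XOR-BN with its matrix $A\in F_2^{n\times n}$, where $A_{pq}=1$ if node $q$ is an input of node $p$. In that case we also speak of an arc $q\to p$. With a control-node set $U$, the state evolves by
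\[
\bx(t+1)=A\bx(t)+\sum_{p\in U}u_p(t)\be_p ,
\]
where $\be_p$ is a standard unit vector and the signals $u_p(t)\in F_2$ are chosen freely. The BN is \emph{controllable} if suitable signals drive any state to any other.

\begin{definition}
Let $\M(n,k)$ be the set of matrices in $F_2^{n\times n}$ with exactly $k$ ones in each row and each column. These are the $n$-node \emph{$k$-$k$-XOR-BNs}. As in \cite{SCA,FSAC,FWC}, ones on the diagonal are allowed. A node $p$ \emph{controls} a matrix $A$ if the corresponding BN is controllable with $U=\{p\}$.
\end{definition}

Following \cite{SCA}, a number $b$ is a \emph{best-case upper bound} for a class of BNs if some member of the class is controllable with at most $b$ control nodes.

We write $I$, $J$ and $\one$ for the identity matrix, the all-ones matrix and the all-ones vector. Let $K$ be an algebraic closure of $F_2$. Eigenvectors are non-zero and have entries in $K$, and integers used as scalars are read modulo $2$. The sum of the entries of $\bv$ is denoted by $\sigma(\bv)$. Since $K$ has characteristic $2$, we have $\bv^\top\bv=\sigma(\bv)^2$.

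By \cite[Theorem 4.3]{FSAC}, node $p$ controls $A$ if and only if the vectors $A^t\be_p$, $t\geq0$, span $F_2^n$. The following standard reformulation is the eigenvector criterion mentioned above.

\begin{lemma}\label{lem:pbh}
Node $p$ controls $A$ if and only if no eigenvector of $A^\top$ vanishes at $p$. In particular, $A$ and $A+I$ are controlled by the same nodes.
\end{lemma}

\begin{proof}
Rank is unchanged by field extension. So $p$ controls $A$ if and only if the space $W=\{\bv\in K^n:\bv^\top A^t\be_p=0\text{ for all }t\geq0\}$ is zero. Every eigenvector of $A^\top$ that vanishes at $p$ lies in $W$. Conversely, $W$ is $A^\top$-invariant and all its vectors vanish at $p$, so if it is non-zero it contains such an eigenvector.
\end{proof}

To adjust degrees we use nearly regular graphs, similar to those of Harary \cite{Harary}. Place $1,\ldots,N$ in order around a circle, and define the \emph{length} of a pair $\{a,b\}$ to be $\min(|a-b|,N-|a-b|)$.

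\begin{lemma}\label{lem:chords}
Let $0\leq s\leq N-3$ and $1\leq j\leq N$. Let $\delta=0$ if $Ns$ is even, and let $\delta\in\{1,-1\}$ if $Ns$ is odd. There is a simple graph $H$ on $\{1,\ldots,N\}$ such that
\begin{enumerate}
\item vertex $j$ has degree $s+\delta$ and all other vertices have degree $s$;
\item no edge has length $1$;
\item if $N\geq6$, then either all pairs of length $2$ are edges or none is.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\alpha=\lceil (N-s)/2\rceil\geq2$ and join all pairs of length at least $\alpha$. This graph is regular of degree $N-2\alpha+1$. If $N-s$ is odd, the degree is $s$ and we keep the graph. Otherwise the degree is $s+1$.

If $N$ and $s$ are even, delete the perfect matching formed by the edges of length $N/2$. If $N$ and $s$ are odd, the edges of length $(N-1)/2$ form a Hamiltonian cycle. Number its edges $1,\ldots,N$ in order, starting and ending at $j$. Delete the even-numbered ones if $\delta=1$ and the odd-numbered ones if $\delta=-1$.

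This gives the first two properties. The third holds because every deleted edge has length $\lfloor N/2\rfloor$, which is at least $3$ when $N\geq6$.
\end{proof}

\section{XOR-BNs Controllable from Every Node}\label{sec:every}

In Section \ref{sec:every-alg} we derive controllability criteria for two kinds of networks. In Section \ref{sec:every-bounds} we apply them to the degrees $n-1$ and $n-2$, and to all degrees when $n$ is even.

\subsection{Linear Algebra of Doubled Cycles and Complements}\label{sec:every-alg}

\begin{definition}\label{def:cycle}
Let $m\geq2$, $r\geq0$ and $\tau\in\{0,1\}$, and write $\mathbb{Z}_m=\{0,\ldots,m-1\}$. Let $D\subseteq\mathbb{Z}_m\times\mathbb{Z}_m$ be a set in which each residue occurs exactly $r$ times in each coordinate, and such that $l-i\notin\{0,1\}$ in $\mathbb{Z}_m$ for all $(i,l)\in D$. The \emph{doubled cycle} $A(D,\tau)$ is the XOR-BN with nodes $i,i'$ for $i\in\mathbb{Z}_m$ and the following arcs:
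\begin{enumerate}
\item $i\to i+1$ and $i'\to(i+1)'$ for $0\leq i\leq m-2$;
\item $m-1\to0$ and $(m-1)'\to0'$ if $\tau=0$, or $m-1\to0'$ and $(m-1)'\to0$ if $\tau=1$;
\item all four arcs from $\{i,i'\}$ to $\{l,l'\}$ for each $(i,l)\in D$.
\end{enumerate}
\end{definition}

These arcs are distinct and none is a loop. Hence
\begin{equation}\label{eq:degrees}
A(D,\tau)\in\M(2m,2r+1),\qquad A(D,\tau)+I\in\M(2m,2r+2).
\end{equation}

\begin{proposition}\label{prop:cycle}
Suppose that
\[
h(\lambda):=\tau\lambda+\sum_{(i,l)\in D}\lambda^{l-i}\neq0
\]
for every $\lambda\in K$ with $\lambda^m=1$. Then every node controls $A(D,\tau)$.
\end{proposition}

\begin{proof}
Let $\bv$ be an eigenvector of $A(D,\tau)^\top$ with eigenvalue $\lambda$. Thus $\lambda v_p$ is the sum of $\bv$ over the out-neighbours of $p$. Put $y_i=v_i+v_{i'}$. When we add the equations at $i$ and $i'$, the terms coming from $D$ cancel. We get $y_{i+1}=\lambda y_i$ for all $i\in\mathbb{Z}_m$.

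Suppose that $\by\neq\zero$. Then $y_0\neq0$ and $\lambda^m=1$, and after scaling we have $y_i=\lambda^i$. Since $v_{0'}=v_0+1$, the equations at the unprimed nodes read
\[
\lambda v_i+v_{i+1}=\sum_{l:\,(i,l)\in D}\lambda^l\qquad(0\leq i\leq m-1),
\]
where $v_m$ stands for $v_0+\tau$. Multiply the $i$-th equation by $\lambda^{-i}$ and sum over $i$. The left side telescopes to $\lambda v_0+\lambda^{1-m}v_m=\tau\lambda$. Hence $h(\lambda)=0$, a contradiction.

Therefore $\by=\zero$. Now $v_{i'}=v_i$ and $v_{i+1}=\lambda v_i$ for all $i\in\mathbb{Z}_m$. If one entry of $\bv$ were zero, all would be. Lemma \ref{lem:pbh} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:comp}
Let $B\in\M(n,n-k)$ and $A=J+B\in\M(n,k)$.
\begin{enumerate}
\item Let $Q$ be a set of nodes that no arc of $B$ leaves. If a node of $Q$ controls $A$, then $|Q|\geq n-1$.
\item Suppose that $p$ controls $B$, and consider the system
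\begin{equation}\label{eq:comp}
(B^\top+kI)\bv=\one,\qquad v_p=0,\qquad\sigma(\bv)=1 .
\end{equation}
If it has no solution in $K^n$, then $p$ controls $A$. If it has a solution, then no node controls $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first part holds because $\one$ and the vectors $\be_q$, $q\in Q$, span an $A$-invariant subspace.

For the second part, note that $A^\top\bv=\sigma(\bv)\one+B^\top\bv$. Let $\bv$ be an eigenvector of $A^\top$ with eigenvalue $\lambda$ and $v_p=0$. It is not an eigenvector of $B^\top$, so $\sigma(\bv)\neq0$, and we may assume that $\sigma(\bv)=1$. Summing the entries of $A^\top\bv=\lambda\bv$ gives $\lambda=k$ in $K$. Thus $\bv$ solves \eqref{eq:comp}.

Conversely, if $\bv$ solves \eqref{eq:comp}, then $\bv$ and $\one$ are independent eigenvectors of $A^\top$ with eigenvalue $k$. For each node $q$, the eigenvector $\bv+v_q\one$ vanishes at $q$.
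\end{proof}

\subsection{Best-Case Upper Bounds}\label{sec:every-bounds}

Let $P$ be the cyclic shift, given by $P\be_i=\be_{i+1}$ with indices modulo $n$. For odd $n$, the assertion about $J+P$ below is due to \cite[Theorem 3.12]{FWC}.

\begin{proposition}\label{prop:dense}
Let $n\geq3$.
\begin{enumerate}
\item If $n\not\equiv2\pmod4$, then every node controls $J+P\in\M(n,n-1)$ and $J+P+I\in\M(n,n-2)$.
\item If $n\equiv2\pmod4$, then some matrix in $\M(n,n-1)$ is controlled by each of $n-1$ nodes, but no matrix in $\M(n,n-1)$ is controlled by every node.
\end{enumerate}
\end{proposition}

\begin{proof}
Every node $p$ controls $P$. Consider \eqref{eq:comp} with $B=P$ and $k=n-1$. If $n$ is odd, the first equation forces $\bv=\one$, contradicting $v_p=0$. If $n$ is even, the first two equations have exactly one solution. Its entries are alternately $0$ and $1$, so $\sigma(\bv)=n/2$. Hence every node controls $J+P$ if $n\not\equiv2\pmod4$, and no node does if $n\equiv2\pmod4$. All diagonal entries of $J+P$ are $1$, so $J+P+I\in\M(n,n-2)$. The first part now follows from Lemma \ref{lem:pbh}.

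Let $n\equiv2\pmod4$. Take $A=J+B$, where $B$ shifts the nodes $1,\ldots,n-1$ cyclically and fixes node $n$. Since $A\one=\one$, we have
\[
A^t\be_1=\be_{t+1}+t\one\quad(0\leq t\leq n-2),\qquad A^{n-1}\be_1=\be_1+\one .
\]
These vectors span $F_2^n$. By symmetry, each of the nodes $1,\ldots,n-1$ controls $A$.

Finally, any matrix in $\M(n,n-1)$ equals $J+B$ for some permutation matrix $B$. If the permutation is an $n$-cycle, we have seen that no node controls the matrix. Otherwise the permutation has a cycle of length at most $n/2<n-1$. By Lemma \ref{lem:comp}(1), the nodes of that cycle do not control the matrix.
\end{proof}

\begin{theorem}\label{thm:every}
Let $n>k\geq2$ with $n$ even. There is an $n$-node $k$-$k$-XOR-BN that is controlled by every one of its nodes if and only if $k\leq n-2$ or $4\mid n$.
\end{theorem}

\begin{proof}
Proposition \ref{prop:dense} settles $k=n-1$. Let $n=2m$ and $k\leq n-2$, so that $k\in\{2r+1,2r+2\}$ with $0\leq r\leq m-2$. By \eqref{eq:degrees} and Lemma \ref{lem:pbh}, it suffices to find $D$ and $\tau$ that satisfy the hypothesis of Proposition \ref{prop:cycle}.

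\emph{Case 1: $m$ is even.} Take $D=\{(i,i+d):i\in\mathbb{Z}_m,\ 2\leq d\leq r+1\}$ and $\tau=1$. Each difference $d$ occurs $m$ times, so $h(\lambda)=\lambda\neq0$.

\emph{Case 2: $m$ is odd and $r=m-2$.} Take the same $D$ and $\tau=0$. Then $h(\lambda)=\lambda^2+\cdots+\lambda^{m-1}$. This equals $1$ at $\lambda=1$, and it equals $1+\lambda\neq0$ at every other $m$-th root of unity.

\emph{Case 3: $m$ is odd and $r\leq m-3$.} Place the residues around a circle in the order
\[
0,\ 1,\ -1,\ 2,\ -2,\ \ldots,\ \tfrac{m-1}{2},\ -\tfrac{m-1}{2}.
\]
Any two distinct residues with sum $0$ or $1$ are consecutive in this order. So Lemma \ref{lem:chords} gives a graph $H$ on $\mathbb{Z}_m$ with $a+b\notin\{0,1\}$ for every edge $\{a,b\}$, in which all degrees are $r$, except that the residue $1$ has degree $r-1$ when $r$ is odd.

Let $D$ consist of the pairs $(-a,b)$ and $(-b,a)$ for all edges $\{a,b\}$ of $H$, together with $(-1,1)$ when $r$ is odd. Then $D$ meets the requirements of Definition \ref{def:cycle}. The two pairs coming from an edge both have difference $a+b$, so their contributions to $h$ cancel. For even $r$ we take $\tau=1$ and get $h(\lambda)=\lambda$. For odd $r$ we take $\tau=0$ and get $h(\lambda)=\lambda^2$.
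\end{proof}

\begin{example}
For $n=6$ and $k=3$, Case 2 gives the rules
\begin{align*}
x_i(t+1)&=x_{i-1}(t)\oplus x_{i+1}(t)\oplus x_{(i+1)'}(t),\\
x_{i'}(t+1)&=x_{(i-1)'}(t)\oplus x_{i+1}(t)\oplus x_{(i+1)'}(t)
\end{align*}
for $i\in\mathbb{Z}_3$. The vectors $\be_0,A\be_0,\ldots,A^5\be_0$ have supports $\{0\}$, $\{1,2,2'\}$, $\{2\}$, $\{0,1,1'\}$, $\{1\}$, $\{0,0',2\}$, and they form a basis.
\end{example}

\section{Symmetric XOR-BNs}\label{sec:sym}

We call an XOR-BN \emph{symmetric} if its matrix is symmetric. The construction in this section allows one unpaired node, so it also applies to odd $n$. Section \ref{sec:sym-alg} gives the controllability criterion, and Section \ref{sec:sym-bounds} builds networks that satisfy it.

\subsection{Linear Algebra of Doubled Paths}\label{sec:sym-alg}

For a simple undirected graph $G$, let $L(G)$ be its Laplacian matrix modulo $2$. That is,
\[
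(L(G)\bv)_p=\sum_{q\sim p}(v_p+v_q),
\]
where the sum runs over the neighbours of $p$. Suppose that $G$ has $n$ vertices and all its degrees lie in $\{k-1,k\}$. Then $L(G)+kI$ is the adjacency matrix of $G$ with a loop added at each vertex of degree $k-1$. It is therefore a symmetric matrix in $\M(n,k)$, and it is controlled by the same nodes as $L(G)$.

For $m\geq2$, let $T_m$ be the Laplacian modulo $2$ of the path $1,2,\ldots,m$. Thus
\[
(T_m\by)_i=y_{i-1}+y_{i+1}\quad(1\leq i\leq m),\qquad\text{where }y_0:=y_1\text{ and }y_{m+1}:=y_m .
\]
For $Z\subseteq\{1,\ldots,m\}$ with indicator vector $\one_Z$, put $C_Z=T_m+\operatorname{diag}(\one_Z)$. Note that $C_Z\one=\one_Z$. The second part of the next lemma is a characteristic-$2$ analogue of a known criterion for real path Laplacians \cite{PN}.

\begin{lemma}\label{lem:tri}
Let $m\geq2$ and $Z,Z'\subseteq\{1,\ldots,m\}$.
\begin{enumerate}
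\item No eigenvector of $C_Z$ vanishes at $1$, at $m$, or at two consecutive indices.
\item If $1\leq j\leq m$ and $\gcd(2j-1,m)=1$, then no eigenvector of $T_m$ vanishes at $j$.
\item If the symmetric difference of $Z$ and $Z'$ is $\{a,a+1\}$, then $C_Z$ or $C_{Z'}$ is invertible.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The matrix $C_Z$ is tridiagonal, and all entries next to its diagonal are $1$. In each of the three situations, the eigenvector equations force the remaining entries to vanish one after another.

(2) Let $T_m\by=\mu\by$ and $y_j=0$. Extend $y_0,\ldots,y_{m+1}$ to all integer indices by $y_{i-1}+y_{i+1}=\mu y_i$. This recurrence is invariant under reflections of the index, and a solution is determined by two consecutive terms. From $y_0=y_1$, $y_m=y_{m+1}$ and $y_{j-1}=y_{j+1}$ we therefore get
\[
y_i=y_{1-i}=y_{2m+1-i}=y_{2j-i}\qquad\text{for all }i .
\]
So the sequence has the coprime periods $2m$ and $2j-1$. It is constant, and hence zero.

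(3) Suppose that $C_Z\by=C_{Z'}\by'=\zero$ for non-zero vectors $\by,\by'\in F_2^m$. By (1), $y_1=y'_1=1$ and $y_m=y'_m=1$. The two matrices agree in rows $1,\ldots,a-1$, so $y_i=y'_i$ for $i\leq a$. They also agree in rows $a+2,\ldots,m$, so $y_i=y'_i$ for $i\geq a+1$. Hence $\by=\by'$ and $(C_Z+C_{Z'})\by=\zero$. This says that $y_a=y_{a+1}=0$, contradicting (1).
\end{proof}

\begin{definition}
Let $n\in\{2m,2m+1\}$ with $m\geq2$. Take the pairs $V_i=\{i,i'\}$ for $1\leq i\leq m$, and one more vertex $z$ if $n$ is odd. A simple graph $G$ on these $n$ vertices is a \emph{doubled path} if
\begin{enumerate}
\item for $1\leq i<m$, the edges between $V_i$ and $V_{i+1}$ form a perfect matching;
\item for $|i-l|\geq2$, either all four edges between $V_i$ and $V_l$ are present or none is;
\item when $n$ is odd, $z$ is adjacent to both or neither of the vertices of each $V_i$.
\end{enumerate}
There is no condition on the edges $ii'$. We put $Z(G)=\{i\in\{1,\ldots,m\}:i\sim z\}$ for odd $n$, and $Z(G)=\varnothing$ for even $n$.
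\end{definition}

The complement of a doubled path is again a doubled path. For odd $n$, complementation replaces $Z(G)$ by $\{1,\ldots,m\}\setminus Z(G)$.

\begin{proposition}\label{prop:path}
Let $G$ be a doubled path whose vertices of odd degree are exactly $j$ and $j'$. Put $Z=Z(G)$, and assume that
\begin{enumerate}
\item[(a)] no eigenvector of $C_Z$ vanishes at $j$;
\item[(b)] if $n$ is odd, then $C_Z$ is invertible.
\end{enumerate}
Then node $1$ controls $L(G)$.
\end{proposition}

\begin{proof}
Write $L=L(G)$, and let $L\bv=\mu\bv$ with $v_1=0$. As $L$ is symmetric, by Lemma \ref{lem:pbh} it suffices to show that $\bv=\zero$. Exchanging the names $i$ and $i'$ for suitable $i\geq2$, we may assume that $1,\ldots,m$ and $1',\ldots,m'$ are paths in $G$. Put
\[
\ba=(v_1,\ldots,v_m)^\top,\qquad\ba'=(v_{1'},\ldots,v_{m'})^\top,\qquad\by=\ba+\ba',
\]
and set $v_z=0$ if $n$ is even.

Since $\one^\top L=\zero^\top$, we have $\mu\sigma(\bv)=0$. In $\bv^\top L\bv$ the off-diagonal terms cancel in pairs, and the diagonal of $L$ is non-zero only at $j$ and $j'$. Hence
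\begin{equation}\label{eq:quad}
y_j^2=v_j^2+v_{j'}^2=\bv^\top L\bv=\mu\,\sigma(\bv)^2=0 .
\end{equation}

Next, consider $(L\bv)_i$ and $(L\bv)_{i'}$. A pair $V_l$ that is completely joined to $V_i$ contributes $y_l$ to both. An edge $ii'$ contributes $y_i$ to both. So there is a matrix $R$ such that
\begin{equation}\label{eq:halves}
\mu\ba=C_Z\ba+v_z\one_Z+R\by,\qquad\mu\ba'=C_Z\ba'+v_z\one_Z+R\by .
\end{equation}
Adding the two equations gives $\mu\by=C_Z\by$. By \eqref{eq:quad} and (a), $\by=\zero$. Thus $\ba'=\ba$ and $\sigma(\bv)=v_z$, so $\mu v_z=0$.

Suppose that $v_z\neq0$. Then $n$ is odd and $\mu=0$, and \eqref{eq:halves} becomes $C_Z(\ba+v_z\one)=\zero$. By (b), $v_1=v_z\neq0$, a contradiction. Therefore $v_z=0$ and $C_Z\ba=\mu\ba$. Since $v_1=0$, Lemma \ref{lem:tri}(1) gives $\ba=\zero$, and so $\bv=\zero$.
\end{proof}

By Lemma \ref{lem:tri}(1), condition (a) always holds when $j=1$.

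\subsection{Best-Case Upper Bounds}\label{sec:sym-bounds}

We start from two kinds of sparse doubled paths.
\begin{itemize}
\item The graph $\Pi$ is the path $1,\ldots,m,m',\ldots,1'$ for even $n$, and the path $1,\ldots,m,z,m',\ldots,1'$ for odd $n$. Its degrees are $1$ on $V_1$ and $2$ elsewhere.
\item The graph $\Theta_j$ consists of the cycle $1,\ldots,m,m',\ldots,1',1$ together with the edge $jj'$ for even $n$, or the path $j,z,j'$ for odd $n$. For even $n$ we require $1<j<m$. Its degrees are $3$ on $V_j$ and $2$ elsewhere.
\end{itemize}

\begin{proposition}\label{prop:symmain}
If $2\leq k\leq n-3$, then some symmetric matrix in $\M(n,k)$ is controlled by one node.
\end{proposition}

\begin{proof}
For $(n,k)=(6,3)$, let the nodes $1,\ldots,6$ have the input sets
\[
\{3,5,6\},\quad\{4,5,6\},\quad\{1,4,6\},\quad\{2,3,4\},\quad\{1,2,5\},\quad\{1,2,3\}.
\]
This defines a symmetric $A\in\M(6,3)$. The vectors $\be_1,A\be_1,\ldots,A^5\be_1$ have supports $\{1\}$, $\{3,5,6\}$, $\{1,3,4,5,6\}$, $\{1,2,3\}$, $\{1,3,6\}$, $\{2,4,5\}$. Their span contains, in turn, $\be_1,\be_5,\be_4,\be_2,\be_3,\be_6$, so node $1$ controls $A$.

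From now on let $(n,k)\neq(6,3)$. It suffices to find a doubled path with degrees in $\{k-1,k\}$ that satisfies the hypotheses of Proposition \ref{prop:path}. Put
\[
m=\lfloor n/2\rfloor,\qquad N=\lceil n/2\rceil,\qquad s=\lfloor k/2\rfloor-1,
\]
so that $0\leq s\leq N-3$. Choose a base graph and a number $\delta$ from the following table.
\begin{center}
\begin{tabular}{cc|cc|c}
$Ns$ & $k$ & base graph & $\delta$ & final degree on $V_j$\\ \hline
even & $2s+2$ & $\Pi$ & $0$ & $2s+1$\\
even & $2s+3$ & $\Theta_j$ & $0$ & $2s+3$\\
odd & $2s+2$ & $\Theta_j$ & $-1$ & $2s+1$\\
odd & $2s+3$ & $\Pi$ & $1$ & $2s+3$
\end{tabular}
\end{center}
We take $j=1$, except that $j=\lfloor m/2\rfloor$ when $n$ is even and the base graph is $\Theta_j$. In the latter situation $m\geq4$, because $(6,2)$ uses $\Pi$ and $(6,3)$ has been excluded. So $1<j<m$, as required.

Let $H$ be the graph given by Lemma \ref{lem:chords} for $N,s,j,\delta$. Form $G(H)$ from the base graph as follows.
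\begin{itemize}
\item For each edge $\{a,b\}$ of $H$ with $a,b\leq m$, add all four edges between $V_a$ and $V_b$.
\item If $n$ is odd, so that $N=m+1$, then for each edge $\{a,N\}$ of $H$ add the triangle on $a,a',z$.
\end{itemize}
Since $H$ has no edge of length $1$, the first rule has $|a-b|\geq2$ and the second has $2\leq a\leq m-1$. Hence all added edges are new, and $G(H)$ is a doubled path. Each edge of $H$ raises the degree of every vertex involved by $2$. So the vertices outside $V_j$ have degree $2s+2$, and those in $V_j$ have the odd degree shown in the table. All these degrees lie in $\{k-1,k\}$. This paragraph has used only the first two properties in Lemma \ref{lem:chords}.

It remains to obtain (a) and (b). In Cases 1--3 we use $G(H)$, after a possible change to $H$. In Cases 4 and 5 we give the graph directly.

\emph{Case 1: $n$ is even.} Here $C_Z=T_m$. The number $2j-1$ is $1$, or $m-1$, or $m-2$ with $m$ odd. It is coprime to $m$, so Lemma \ref{lem:tri}(2) gives (a). Condition (b) is vacuous.

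\emph{Case 2: $n$ is odd and $s=0$.} Here $j=1$, so (a) holds, and $Z=\{m\}$ or $Z=\{1\}$. If $C_Z\by=\zero$, the $m-1$ rows outside $Z$ force $\by$ to be constant. Since $C_Z\one=\one_Z\neq\zero$, we get $\by=\zero$. Thus (b) holds.

\emph{Case 3: $n$ is odd, $1\leq s\leq N-4$ and $N\geq6$.} Again $j=1$. Vertex $N$ of $H$ has $s$ neighbours, all among the $N-3$ vertices $2,\ldots,N-2$. As $0<s<N-3$, there are $a,b\in\{2,\ldots,N-2\}$ with $|a-b|=1$ such that $N$ is adjacent to $a$ but not to $b$.

Put $a^*=2a-b$ and $b^*=2b-a$. Then $X=\{a^*,a,b,b^*\}$ consists of four consecutive vertices, and $N\notin X$. Inside $X$, the only possible neighbour of $a$ is $b^*$, and the only possible neighbour of $b$ is $a^*$. Both of these pairs have length $2$, so both are edges or neither is. Since $a$ and $b$ both have degree $s$, they have equally many neighbours outside $X$. But $N$ is adjacent to $a$ and not to $b$, so some $c\notin X\cup\{N\}$ is adjacent to $b$ and not to $a$.

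Let $H'$ be obtained from $H$ by replacing $\{a,N\}$ and $\{b,c\}$ with $\{b,N\}$ and $\{a,c\}$. It is a simple graph with the same degrees as $H$ and no edge of length $1$. Hence $G(H')$ is a doubled path with the same degrees as $G(H)$. The sets $Z(G(H))$ and $Z(G(H'))$ have symmetric difference $\{a,b\}$. By Lemma \ref{lem:tri}(3), one of the two graphs satisfies (b). Both satisfy (a), because $j=1$.

\emph{Case 4: $n$ is odd, $1\leq s\leq N-4$ and $N=5$.} Then $n=9$ and $k\in\{4,5\}$. For $k=5$, add to $\Pi$ the triangle on $1,1',z$, all edges between $V_1$ and $V_3$, and all edges between $V_2$ and $V_4$. This doubled path has degree $5$ on $V_1$ and $4$ elsewhere, and $Z=\{1,4\}$. For $k=4$, take its complement, which has degree $3$ on $V_1$ and $4$ elsewhere, and $Z=\{2,3\}$.

In both graphs $j=1$, so (a) holds. The matrix $C_{\{1,4\}}$ is the adjacency matrix of a path on four vertices. Its characteristic polynomial $t^4+t^2+1$ has no root in $F_2$. So $C_{\{1,4\}}$ and $C_{\{2,3\}}=C_{\{1,4\}}+I$ are invertible, which is (b).

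\emph{Case 5: $n$ is odd and $s=N-3\geq1$.} Then $k=n-3$ and $m\geq3$. In this case we choose $j=1$ if $3\mid m$ and $j=2$ otherwise, and we take the complement of $\Theta_j$. It has the odd degree $k-1$ on $V_j$ and the even degree $k$ elsewhere. Moreover $C_Z=T_m+I+\be_j\be_j^\top$.

Suppose that $3\mid m$, so that $j=1$ and (a) holds. A non-zero solution $\by\in F_2^m$ of $C_Z\by=\zero$ would satisfy $y_1=y_2=1$ and $y_{i+1}=y_i+y_{i-1}$ for $2\leq i\leq m$. Its entries would be $1,1,0,1,1,0,\ldots$, giving $y_m=0$ and $y_{m+1}=1$. This contradicts $y_{m+1}=y_m$, so (b) holds.

Suppose that $3\nmid m$, so that $j=2$. An eigenvector of $C_Z$ that vanishes at $2$ is also an eigenvector of $T_m$. Lemma \ref{lem:tri}(2) excludes this, so (a) holds. Since $(C_Z\by)_1=y_2$, every vector in the kernel of $C_Z$ vanishes at $2$. Hence (b) follows from (a).
\end{proof}

\begin{theorem}\label{thm:sym}
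Let $n>k\geq2$. There is a symmetric controllable $n$-node $k$-$k$-XOR-BN with one control node if and only if one of the following holds:
\begin{enumerate}
\item $k\leq n-3$;
\item $k=n-2$, $n\not\equiv2\pmod4$ and $n\not\equiv3\pmod6$;
\item $(n,k)=(3,2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition \ref{prop:symmain}, only $k\in\{n-2,n-1\}$ remains. Suppose that $p$ controls a symmetric $A\in\M(n,k)$, and view $B=J+A$ as an undirected graph with loops. By Lemma \ref{lem:comp}(1), the component of $p$ in this graph has at least $n-1$ vertices.

If $k=n-1$, every component has at most two vertices, so $n=3$. Conversely, node $1$ controls $T_3\in\M(3,2)$ by Lemma \ref{lem:tri}(1).

If $k=n-2$, every component has at least two vertices, so the graph is connected. It is therefore a cycle, or a path with a loop at each end. If it is a cycle, its reflection through $p$ commutes with $A$ and so fixes every $A^t\be_p$. These vectors cannot span $F_2^n$. Hence $B=T_n$ after relabelling, and we must decide when some node controls $J+T_n$.

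Node $1$ controls $T_n$, so we apply Lemma \ref{lem:comp}(2) with $p=1$. As $k\equiv n\pmod2$, the system \eqref{eq:comp} reads
\[
v_0=v_1=0,\qquad v_{i+1}=v_{i-1}+nv_i+1\quad(1\leq i\leq n),\qquad v_{n+1}=v_n,\qquad\sum_{i=1}^nv_i=1 .
\]
For even $n$, the sequence $v_0,v_1,\ldots$ repeats the block $0,0,1,1$. Then $v_{n+1}=v_n$ and the sum is $n/2$, so there is a solution exactly when $n\equiv2\pmod4$. For odd $n$, the sequence repeats the block $0,0,1$. Then $v_{n+1}=v_n$ exactly when $3\mid n$, and in that case the sum is the odd number $n/3$. So there is a solution exactly when $n\equiv3\pmod6$. The theorem follows.
\end{proof}

\begin{example}
We check the network of Case 4 with $n=9$ and $k=5$ directly. Its matrix is $L+I$, where $L=L(G)$. With $\bw_i=\be_i+\be_{i'}$, we have
\begin{align*}
L\be_1&=\be_2+\be_z+\bw_1+\bw_3, & L^2\be_1&=\be_1+\be_3+\bw_1+\bw_4,\\
L^3\be_1&=\be_4+\be_z+\bw_2, & L^4\be_1&=\be_3+\be_z+\bw_2+\bw_3+\bw_4 .
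\end{align*}
Thus $(L^4+L^2+I)\be_1=\be_z+\bw_1+\bw_2+\bw_3$. Applying $L$ four more times gives $\bw_3$, $\bw_2+\bw_4$, $\bw_1$ and $\bw_2$. So the span of the vectors $L^t\be_1$ contains every $\bw_i$, then $\be_z$, and then $\be_1,\ldots,\be_4$. It equals $F_2^9$.
\end{example}

\section{The Optimal Best-Case Upper Bound}\label{sec:main}

We can now answer the question of \cite{FSAC}.

\begin{theorem}\label{thm:main}
For all integers $n>k\geq2$, some $n$-node $k$-$k$-XOR-BN is controllable with a single control node.
\end{theorem}

\begin{proof}
For $k\leq n-3$, use Proposition \ref{prop:symmain}. For $k=n-2$, use Theorem \ref{thm:every} if $n$ is even and Proposition \ref{prop:dense}(1) if $n$ is odd. For $k=n-1$, use Proposition \ref{prop:dense}.
\end{proof}

\begin{remark}
At least one control node is always needed, because $\zero$ is a fixed point of every XOR-BN. The condition $k<n$ is necessary for $n\geq3$: the only matrix in $\M(n,n)$ is $J$, and the vectors $J^t\be_p$ span a space of dimension $2$. If $p$ controls $A$, then $\be_p,A\be_p,\ldots,A^{n-1}\be_p$ is a basis by the Cayley--Hamilton theorem. So in our networks every target state can be reached at time $n$, and the signals can be computed with \cite[Algorithm 7]{FSAC}.
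\end{remark}

\section{Conclusion}\label{sec:concl}

We have shown that the least number of control nodes over all $n$-node $k$-$k$-XOR-BNs is exactly $1$ whenever $n>k\geq2$. We have also determined when this value is attained by a symmetric network and, for even $n$, when it is attained by a network that every node controls.

Two questions remain. Firstly, for odd $n$ and every $k\in[2,n-1]$, is there a $k$-$k$-XOR-BN that every node controls? Doubled paths cannot provide one, because exchanging $i$ and $i'$ for all $i$ is a symmetry that fixes $z$. Secondly, which pairs $(n,k)$ allow one control node when self-loops are forbidden? The doubled cycles give all pairs with $n$ even and $k\leq n-3$ odd, whereas our symmetric networks use self-loops.

\end{document}
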